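\documentclass[a4paper, 11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Min-Max Time Solution\\ of the Lady in the Lake Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lady in the Lake scenario sets a swimmer, $L$, against a faster runner, $M$, who is confined to the shore of a circular lake.
From much of the lake, $L$'s best escape begins with a trip to the antipodal point, where she is opposite $M$ and can just match his angular speed.
Von Moll and Pachter gave the min-max time for this trip, and the equilibrium strategies, by assembling two singular lines and two families of tributaries.
This paper gives a short, self-contained proof of their theorem.
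With $L$'s heading as the unknown, all four pieces are described by one monotone scalar equation.
The resulting Value function is continuously differentiable away from the target, and a single identity for its rate of change proves both agents' strategies optimal.
\end{abstract}

\section{Introduction}

In the Lady in the Lake scenario, the Lady, $L$, swims in a circular lake while the Man, $M$, runs along its shore.
She is the slower of the two and wants to land as far from him as she can.
Close to the center she can nevertheless circle faster than he does, which lets her get opposite him.
The outermost position at which she can remain opposite him is the \textit{antipodal point}, $E$.

The puzzle was popularized by Gardner~\cite{gardner}, and its solution as a differential game of terminal angular separation appears in~\cite{breakwell,basar}.
Abel et al.~\cite{abel} trace it to Guy in 1961 and rigorously determine the speeds for which escape is possible.
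The time that $L$ needs has received less attention.
From the center she can reach $E$ along a half circle, a path which is well known in the puzzle literature (see, e.g.,~\cite{mathfactor}).
For a general initial position there are two questions:
\begin{enumerate}
    \item How soon can $L$ be sure of reaching $E$ when $M$ tries to delay her?
    \item Which strategies enforce that time?
\end{enumerate}

Von Moll and Pachter answered both in~\cite[Theorem 1]{vmp}, where an earlier numerical study is also discussed.
Their solution consists of a Focal Line (FL), on which $L$ stays opposite $M$; a Universal Line (UL), on which she swims from $M$ toward the center; and the tributaries of each.
They justify the two lines by informal arguments and derive each family of tributaries from the adjoint equations of a separate auxiliary game.
The FL tributaries are integrated in retrograde time, and their entry point is found by a root search with two cases.
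That these tributaries fill their region without crossing is checked on a plotted example.

The strategies, the Value, and the straight-line geometry of the tributaries are all due to~\cite{vmp}.
The contribution here is the proof, which assumes none of that paper's results.
Indexing the tributaries by $L$'s current heading merges the two cases into one monotone equation, and the FL and the UL tributaries become the endpoints of its domain.
Optimality then follows from a verification argument in the manner of Isaacs~\cite{isaacs}.
No adjoint variables, retrograde integration, or theory of singular surfaces are required.

Section~\ref{sec:game} specifies the game.
Section~\ref{sec:time} contains the whole proof: it constructs the heading, the Value function, and the trajectories, and ends with the theorem.
Section~\ref{sec:arbitrary}, which that proof does not use, shows how each agent can secure the Value against an arbitrary opponent.
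Section~\ref{sec:conclusion} concludes.

\section{The Game of Reaching the Antipodal Point}
\label{sec:game}

The lake has radius $1$, $M$ has maximum speed $1$, and $L$ has speed $\mu \in (0,1)$.
Let $r$ be $L$'s distance from the center, let $\theta \in [0,\pi]$ be the angular separation of the agents, and put $\rho = r/\mu$.
Then
\begin{equation}
    \label{eq:dyn}
    \dot\rho = \cos\psi, \qquad \dot\theta = \frac{\sin\psi}{\rho} - \omega,
\end{equation}
where $\psi$ is $L$'s heading, measured from the outward radial direction, and $\omega \in [-1,1]$ is $M$'s velocity.
The positive sense of rotation leads from $M$ to $L$ along the shorter arc.
When $\theta \in \{0,\pi\}$, it is chosen so that $\omega \ge 0$.

The state space, $\mathcal{R}$, is regarded as the closed half disk of points $z = \rho e^{i\theta}$ with $\rho \le 1/\mu$, so the center is a single state.
The FL is the segment $\{\theta = \pi,\ 0 \le \rho \le 1\}$, and $E$ is its outer end.
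The first time at which the state is $E$ is denoted $t_f$, with $t_f = \infty$ if there is none.
$L$ minimizes $t_f$ and $M$ maximizes it.

A \textit{play} is any motion of the agents under measurable controls.
A Lipschitz function has zero derivative almost everywhere on each of its level sets.
Hence $L$ is at the center only for a null set of times, and both sides of the equation for $\dot\theta$ vanish at almost every time when $\theta \in \{0,\pi\}$.
Thus~\eqref{eq:dyn} holds for almost every $t$ in every play.
All statements about controls and time derivatives are meant in this sense.

Two ingredients of the solution in~\cite{vmp} are needed to state the theorem.
The first is the radius, $s$, at which a tributary enters the FL.
For $0 < s \le \mu$ with $s^2 \le \mu r$, the agents' arrival times are
\begin{align*}
    t_L(s) &= \frac{1}{\mu}\left( \sqrt{s^2 - \frac{s^4}{\mu^2}} \pm \sqrt{r^2 - \frac{s^4}{\mu^2}} \right), \\
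    t_M(s) &= \theta \pm \cos^{-1}\frac{s^2}{\mu r} + \cos^{-1}\frac{s}{\mu} - \pi.
\end{align*}
The upper signs apply when $L$ starts inward (Case 1) and the lower signs when she starts outward (Case 2).
The radius and the case are determined by
\begin{equation}
    \label{eq:entry}
    t_L(s) = t_M(s) \ge 0.
\end{equation}

The second is that, on the line $\theta = \pi$, $L$ knows $M$'s current control and can use it to keep $\dot\theta = 0$.
Accordingly, $L$ is said to \textit{follow} a feedback heading $\psi^*$ if she uses $\psi = \psi^*$, with one exception: when $\theta = \pi$ and $\rho\omega < \sin\psi^*$, she takes
\begin{equation}
    \label{eq:hold}
    \sin\psi = \rho\omega, \qquad \operatorname{sign}\cos\psi = \operatorname{sign}\cos\psi^*.
\end{equation}
For the heading constructed below, this exception arises only if $M$ runs at less than full speed.

\section{Proof of the Min-Max Time Solution}
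\label{sec:time}

\subsection{Equilibrium Heading}

For $\rho > 0$ and $\psi \in [0,\pi]$ with $\rho\sin\psi \le 1$, define $\beta \in [0,\frac{\pi}{2}]$, $\tau$, and $\Theta$ by
\begin{equation}
    \label{eq:defs}
    \cos^2\beta = \rho\sin\psi, \qquad
    \tau = \sin\beta\cos\beta - \rho\cos\psi, \qquad
    \Theta = \frac{3\pi}{2} + \tau - \beta - \psi.
\end{equation}
Call such a heading \textit{admissible} if $\tau \ge 0$.
To interpret these quantities, let $L$ swim straight ahead while $M$ runs at full speed.
After time $\tau$ she is outbound at $\rho = \cos\beta$ with the same angular speed as $M$, and she is then opposite him if the initial separation was $\Theta$.

Where $0 < \beta < \frac{\pi}{2}$, we have $d\tau = \cos 2\beta\, d\beta + \cos^2\beta\, d\psi - \cos\psi\, d\rho$, and therefore
\begin{align}
    d\Theta &= -\sin^2\beta\; d(2\beta + \psi) - \cos\psi\, d\rho, \label{eq:dTheta} \\
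    d(\tau + \beta) &= \phantom{-}\cos^2\beta\; d(2\beta + \psi) - \cos\psi\, d\rho. \label{eq:dsum}
\end{align}

\begin{lemma}
    \label{lem:heading}
    Every state with $\rho > 0$ has exactly one admissible heading, $\psi^*$, such that
    \begin{equation}
        \label{eq:heading}
        \Theta(\rho, \psi^*) = \max\{\theta, \rho\}.
    \end{equation}
    It is continuous in the state, equals $\pi$ if $\theta \le \rho$, equals $\sin^{-1}\rho$ on the FL, and exceeds $\frac{\pi}{2}$ if $\rho > 1$.
    The corresponding $\beta$ vanishes only at $E$.
\end{lemma}
\begin{proof}
    The condition $\tau \ge 0$ is automatic for $\psi \ge \frac{\pi}{2}$.
    For $\psi < \frac{\pi}{2}$ it means $\sin\psi \ge \rho$, because $\sin^2\beta\cos^2\beta - \rho^2\cos^2\psi = \rho(\sin\psi - \rho)$.
    The admissible headings thus form an interval $[\psi_0, \pi]$, in whose interior $\tau > 0$ and $0 < \beta < \frac{\pi}{2}$.
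    Its endpoints are as follows:
    \begin{equation*}
        \renewcommand{\arraystretch}{1.3}
        \begin{array}{l|cccc}
            & \psi & \beta & \tau & \Theta \\ \hline
            \text{left, } \rho \le 1 & \sin^{-1}\rho & \cos^{-1}\rho & 0 & \pi \\
            \text{left, } \rho > 1 & \pi - \sin^{-1}\frac{1}{\rho} & 0 & \sqrt{\rho^2 - 1} & \pi + \tau - \tan^{-1}\tau > \pi \\
            \text{right} & \pi & \frac{\pi}{2} & \rho & \rho
        \end{array}
    \end{equation*}
    In the interior, differentiating $\cos^2\beta = \rho\sin\psi$ and then using~\eqref{eq:dTheta} gives
    \begin{equation}
        \label{eq:monotone}
        \frac{\partial(2\beta + \psi)}{\partial\psi} = 1 - \frac{\rho\cos\psi}{\sin\beta\cos\beta} = \frac{\tau}{\sin\beta\cos\beta},
        \qquad
        \frac{\partial\Theta}{\partial\psi} = -\tau\tan\beta < 0.
    \end{equation}
    So $\Theta$ decreases strictly from a value of at least $\pi$ to the value $\rho$, and~\eqref{eq:heading} has exactly one admissible root.
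    Any limit of admissible roots is an admissible root for the limiting state, so uniqueness implies continuity.
    The remaining claims can be read from the table.
\end{proof}

\subsection{Value Function}

Evaluate $\beta$ and $\tau$ at $\psi^*$, and define the candidate Value function
\begin{equation*}
    V = \tau + \beta.
\end{equation*}
As $\rho \to 0$, \eqref{eq:defs} gives $\tau \to 0$ and $\beta \to \frac{\pi}{2}$, and these values are assigned to the center.
Then $V$ is continuous on $\mathcal{R}$, zero at $E$, and positive elsewhere.

\begin{lemma}
    \label{lem:value}
    $V$ is continuously differentiable on $\mathcal{R} \setminus \{E\}$.
    In every play, for $t < t_f$,
    \begin{equation}
        \label{eq:key}
        (\dot V + 1)\sin^2\beta = \bigl[1 - \cos(\psi - \psi^*)\bigr] - (1 - \omega)\cos^2\beta.
    \end{equation}
\end{lemma}
\begin{proof}
    Where $0 < \rho < \theta < \pi$, the root $\psi^*$ is interior, so it is smooth by~\eqref{eq:monotone} and the implicit function theorem.
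    There $\Theta = \theta$, and eliminating $d(2\beta + \psi)$ between~\eqref{eq:dTheta} and~\eqref{eq:dsum} yields
    \begin{equation}
        \label{eq:dV}
        \sin^2\beta\; dV = -\cos\psi^*\, d\rho - \cos^2\beta\; d\theta.
    \end{equation}
    This also holds where $\theta < \rho$, since there $\psi^* = \pi$, $\beta = \frac{\pi}{2}$, and $V = \rho + \frac{\pi}{2}$.
    Because $\cos^2\beta = \rho\sin\psi^*$, the Cartesian form of~\eqref{eq:dV} is
    \begin{equation}
        \label{eq:grad}
        \nabla V = -\frac{e^{i(\theta + \psi^*)}}{\sin^2\beta}.
    \end{equation}
    The right side is continuous on all of $\mathcal{R} \setminus \{E\}$: away from the center by Lemma~\ref{lem:heading}, and at the center because~\eqref{eq:heading} gives $\theta + \psi^* \to \pi$ as $\rho \to 0$.
    Since $V$ is continuous, integration along line segments extends~\eqref{eq:grad} across the arc $\theta = \rho$ and up to the boundary.

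    Finally, substituting~\eqref{eq:dyn} into~\eqref{eq:dV} gives $\dot V\sin^2\beta = -\cos(\psi - \psi^*) + \omega\cos^2\beta$, which is~\eqref{eq:key}.
\end{proof}

\subsection{Equilibrium Trajectories}

\begin{lemma}
    \label{lem:play}
    From every state there is a play ending at $E$ in which $\psi = \psi^*$, $\omega = 1$ when $\theta > 0$, and $\omega = 0$ when $\theta = 0$.
\end{lemma}
\begin{proof}
    On the FL, starting from $\rho_0$, take $\theta = \pi$ and $\rho = \sin(t + \sin^{-1}\rho_0)$.

    If $\theta \le \rho$, let $L$ swim to the center, which is on the FL.
    Then $\rho$ decreases at unit rate, as does $\theta$ until it is zero, so $\theta \le \rho$ persists.

    Otherwise, let $\omega = 1$ and let $L$ swim in a straight line with initial heading $\psi^* < \pi$.
    Then $\rho\sin\psi$ is constant, $\rho\cos\psi$ increases at unit rate, and $\theta + \psi$ decreases at unit rate.
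    Evaluating~\eqref{eq:defs} at her current heading shows that $\beta$ is constant, $\dot\tau = -1$, and $\Theta - \theta$ stays zero.
    Up to the moment when $\tau = 0$, her heading therefore remains admissible, with $\theta = \Theta > \rho$.
    It is thus $\psi^*$, provided $\theta$ does not pass $\pi$.
    While $\rho > 1$, both $\rho$ and $\theta$ strictly decrease by~\eqref{eq:dyn}, since $\psi > \frac{\pi}{2}$.
    Once $\rho \le 1$, the table and~\eqref{eq:monotone} give $\theta < \pi$ for as long as $\tau > 0$.
    When $\tau = 0$, the table places the state on the FL.
\end{proof}

\subsection{Full Solution}

The three lemmas give the result of Von Moll and Pachter for every $\mu \in (0,1)$ and every initial state.

\begin{theorem}[{\cite[Theorem 1]{vmp}}]
    \label{thm:main}
    At each state off the FL with $\theta > r/\mu$, \eqref{eq:entry} determines a unique $s$ and a unique case, except that the cases coincide when $s^2 = \mu r$.
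    The equilibrium strategies and the Value of the game of time to reach $E$ are
    \begin{align}
        (\cos\psi^*,\ \sin\psi^*) &= \begin{cases}
            \left( \sqrt{1 - \frac{r^2}{\mu^2}},\ \frac{r}{\mu} \right) & \text{if } \theta = \pi,\ r \le \mu, \\
            (-1,\ 0) & \text{if } \theta \le \frac{r}{\mu}, \\
            \left( \mp\sqrt{1 - \frac{s^4}{\mu^2 r^2}},\ \frac{s^2}{\mu r} \right) & \text{otherwise,}
        \end{cases} \label{eq:psi} \\
        \omega^* &= \begin{cases}
            1 & \text{if } \theta > \frac{r}{\mu}, \\
            0 & \text{if } \theta = 0, \\
            \text{arbitrary} & \text{otherwise,}
        \end{cases} \label{eq:omega} \\
        t_f^* &= \begin{cases}
            \frac{\pi}{2} - \sin^{-1}\frac{r}{\mu} & \text{if } \theta = \pi,\ r \le \mu, \\
            \frac{\pi}{2} + \frac{r}{\mu} & \text{if } \theta \le \frac{r}{\mu}, \\
            \frac{\pi}{2} - \sin^{-1}\frac{s}{\mu} + t_L(s) & \text{otherwise,}
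        \end{cases} \label{eq:tf}
    \end{align}
    with the upper sign in Case 1.
    That is, $t_f \ge t_f^*$ in every play in which $M$ uses $\omega^*$; $t_f \le t_f^*$ in every play in which $L$ follows $\psi^*$; and there is a play in which both do so.
\end{theorem}
\begin{proof}
    \textit{The formulas.}
    Put $s = \mu\cos\beta$ in~\eqref{eq:defs}, with Case 1 for $\psi \ge \frac{\pi}{2}$ and Case 2 for $\psi \le \frac{\pi}{2}$.
    This matches the choices of $s$ and case with the headings $\psi \in (0,\pi)$ for which $\rho\sin\psi \le 1$, and it gives
    \begin{equation*}
        \frac{s^2}{\mu r} = \sin\psi, \qquad
        \pm\cos^{-1}\frac{s^2}{\mu r} = \psi - \frac{\pi}{2}, \qquad
        t_L = \tau, \qquad
        t_L - t_M = \Theta - \theta.
    \end{equation*}
    Thus~\eqref{eq:entry} says that $\psi$ is admissible and $\Theta = \theta$.
    By Lemma~\ref{lem:heading}, its solution exists and is unique, \eqref{eq:psi} is the heading of that lemma, and~\eqref{eq:tf} is $\beta + \tau = V$.

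    \textit{$M$'s guarantee.}
    If $M$ uses $\omega^*$, then the last term of~\eqref{eq:key} vanishes, because $\omega = 1$ where $\theta > \rho$ and $\cos\beta = 0$ elsewhere.
    Hence $\dot V \ge -1$, and $V$ cannot fall from $t_f^*$ to zero before time $t_f^*$.

    \textit{$L$'s guarantee.}
    Let $L$ follow $\psi^*$.
    She stays in the lake, since she moves inward whenever $\rho > 1$.
    When $\psi = \psi^*$, \eqref{eq:key} gives $\dot V \le -1$.
    When~\eqref{eq:hold} applies, $\dot\theta = 0$ and $\cos\psi\cos\psi^* \ge \cos^2\psi^*$.
    Moreover, $\sin\psi^* \le \rho$ on the line $\theta = \pi$, with equality on the FL and trivially for $\rho > 1$.
    So~\eqref{eq:dV} gives
    \begin{equation*}
        -\dot V\sin^2\beta \ge 1 - \sin^2\psi^* \ge 1 - \rho\sin\psi^* = \sin^2\beta.
    \end{equation*}
    Thus $\dot V \le -1$ until $E$ is reached, and $V \ge 0$ forces $t_f \le t_f^*$.

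    Lemma~\ref{lem:play} supplies a play in which both strategies are used.
\end{proof}

\begin{remark}
    Two restrictions that are implicit in~\cite{vmp} have been written out.
    The first lines of~\eqref{eq:psi} and~\eqref{eq:tf} make sense only for $r \le \mu$.
    Also, the arrival time in~\eqref{eq:entry} must be nonnegative; otherwise, for $\rho < 1$ and $\pi - \rho < \theta < \pi$, Case 2 has an extraneous root with $s < r$ and $t_L < 0$.
    With that understood, the root is unique, so it is the one selected in~\cite{vmp} by trying Case 1 first and taking the smallest $s$.
\end{remark}

\begin{remark}
    By~\eqref{eq:key}, any departure from $\psi^*$ on a set of times of positive measure strictly delays $L$ against $\omega^*$.
    Her equilibrium heading is therefore unique.
\end{remark}

\section{Play Against an Arbitrary Opponent}
\label{sec:arbitrary}

Theorem~\ref{thm:main} covers every play consistent with either feedback strategy.
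In general, however, a discontinuous feedback need not generate a play against every opponent (see~\cite{bollobas,abel} for related difficulties).
The following supplement shows that the Value does not depend on this point.
It uses the standard notions of sampled strategies~\cite{krasovskii} and nonanticipating strategies~\cite{elliott}.
A pair consisting of one of each always generates a play, one sampling interval at a time.

\begin{proposition}
    For every initial state and every $\varepsilon > 0$, $M$ can guarantee $t_f \ge t_f^* - \varepsilon$ while observing $L$ only at the multiples of some $h > 0$.
    Likewise, $L$ can guarantee $t_f \le t_f^* + \varepsilon$ using only $M$'s past and current controls.
\end{proposition}
\begin{proof}
    At each sampling time, let $M$ choose a shortest arc toward $L$ (either direction if she is at the center) and run that way at full speed for time $h$.
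    Consider a step that starts at a point $z$ of the compact set $K = \{V \ge \varepsilon/2\}$.
    In the frame rotating with $M$, $L$ is displaced by $h(v - iz) + O(h^2)$ for some $|v| \le 1$.
    By~\eqref{eq:dV} and~\eqref{eq:grad},
    \begin{equation*}
        \nabla V \cdot (v - iz) \ge \frac{-1 + \cos^2\beta}{\sin^2\beta} = -1.
    \end{equation*}
    If she ends below the real axis, the new state is her mirror image, which adds an upward displacement of size $O(h)$.
    This happens only within $O(h)$ of the axis, and on the axis the upward component of~\eqref{eq:grad} is nonnegative.
    Since $\nabla V$ is uniformly continuous near $K$, $V$ falls by at most $h + o(h)$ during the step, uniformly in $z$.
    For small $h$ no such step reaches $E$, so $t_f \ge t_f^* - \varepsilon/2 - o(1)$.

    From a point of the FL, $L$ stays opposite $M$ and moves outward with $\dot\rho = \sqrt{1 - \rho^2\omega^2} \ge \sqrt{1 - \rho^2}$, so she reaches $E$ within time $\cos^{-1}\rho$.
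    If $\theta \le \rho$, she first swims to the center.
    If $\rho < \theta < \pi$, let $\bar\rho(t)$, $\bar\theta(t)$, $\bar\psi(t)$, for $0 \le t \le \tau$, describe the straight segment in Lemma~\ref{lem:play}.
    Keep the initial sense of rotation fixed, and let $\varphi$ be her angle from $M$, followed continuously.
    She starts with heading $\bar\psi$, switches to $-\bar\psi$ whenever $\varphi = 2\pi - \bar\theta$, and switches back whenever $\varphi = \bar\theta$.
    The switches cannot accumulate before time $\tau$, because $\bar\theta < \pi$ until then.
    Under either heading $\rho = \bar\rho$.
    Under the first, $\varphi - \bar\theta$ has derivative $1 - \omega \ge 0$; under the second, $\varphi + \bar\theta$ has derivative $-1 - \omega \le 0$.
    Hence $\bar\theta \le \varphi \le 2\pi - \bar\theta$ throughout, and at time $\tau$ she is on the FL at $\rho = \cos\beta$.
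    In all of these cases $t_f \le t_f^*$.

    The remaining states have $\theta = \pi$ and $1 < \rho < \pi$.
    There she applies the same rule to the segment starting at $(\rho, \theta')$, where $\rho < \theta' < \pi$ and $\theta'$ is so close to $\pi$ that $V(\rho, \theta') \le t_f^* + \varepsilon$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The min-max time solution of Von Moll and Pachter follows from two calculations.
The derivative~\eqref{eq:monotone} assigns exactly one heading to each state, which replaces the two-case root search and the graphical check of the flowfield.
The identity~\eqref{eq:key} separates the cost of $L$'s deviations from the cost of $M$'s, and it holds on the singular lines as well as off them.
Whether the same choice of variable helps with the min-max time to reach the shore, the harder game proposed in~\cite{vmp}, is left for future work.

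\end{document}
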